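\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ths}{\theta^{\star}}
\newcommand{\xs}{x^{\star}}
\newcommand{\Gs}{G^{\star}}

\begin{document}

\title[The price of the Strehl bound]{The price of the Strehl bound: denoiser complexity of Plug-and-Play blind super-resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Plug-and-Play blind super-resolution, an upper bound $M<1$ on the kernel entries, the Strehl bound, is used to exclude the Dirac kernel. Cannas et al.\ proved that an alternating method for this model converges under the Kurdyka--\L{}ojasiewicz (KL) property. We ask how much more holds if the regularizer is shift-invariant and strongly convex, with an $L$-Lipschitz gradient, $L\le1$. The task is to find an $\eps$-stationary pair whose objective value does not exceed the initial one, and only denoiser calls are counted. For $M=1$, logarithmically many calls suffice. For $2/5\le M<1$, a scale factor of at least two, any odd square kernel of size at least $3\times3$ and large enough periodic images, the worst case over data and regularizers is of exact order $L\Delta/\eps^2$, where $\Delta$ bounds the initial gap. This holds for randomized algorithms and for a fixed, although large, condition number. The proof embeds a general non-convex problem in the model and applies a recent lower bound in dimension seven. The same embedding gives a strongly convex regularizer for which the iterates of the alternating method accumulate on a closed curve, so the KL hypothesis cannot be dropped.
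\end{abstract}
\maketitle

\section{Introduction}
Clinical magnetic resonance scans are often available only as post-processed images, with limited resolution and an unknown blur. To make small veins in multiple sclerosis lesions easier to see in such scans, Cannas, Mariottini, Massacesi, Porta, Rebegoldi and Sebastiani \cite{source} describe the data as $b=S(\theta*x)+\text{noise}$, where $x$ is the image, $\theta$ is the kernel and $S$ is an $s$-fold downsampling. They then solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^n,\ \theta\in\Omega}\ F(x,\theta)=f(x,\theta)+\phi(x),\qquad f(x,\theta)=\frac12\|S(\theta*x)-b\|^2,
\end{equation}
over the set
\[
\Omega=\Big\{\theta\in\R^p:\ 0\le\theta\le M,\ \sum_i\theta_i=1\Big\}.
\]
The Plug-and-Play (PnP) regularizer $\phi(x)=\frac\lambda2\|x-\mathcal N(x)\|^2$ is built from a network $\mathcal N$, and $x-\nabla\phi(x)$ is the associated denoiser \cite{HLP}. The Strehl bound $M<1$ excludes the Dirac kernel, as in \cite{Prato}.

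The method of \cite{source} alternates a forward-reflected-backward step on $x$ with a projected gradient step on $\theta$. Its iterates converge if they are bounded and a merit function has the Kurdyka--\L{}ojasiewicz (KL) property. No rate is given.

The term $f$ is explicit and cheap to handle, whereas each evaluation of $\nabla\phi$ requires running a network. The natural cost of a method is therefore its number of denoiser calls. One could hope to lower this cost, and to dispense with the KL property, by using a better behaved denoiser. Indeed, if $\phi$ is strongly convex and shift-invariant, then \eqref{eq:problem} is solved at a linear rate when the kernel is known, and also when it is unknown and $M=1$. We show that both hopes fail under the Strehl bound.

\textit{Contributions.} Our results concern shift-invariant, strongly convex regularizers with an $L$-Lipschitz gradient. The negative results require Assumption \ref{ass}, which allows $L\le1$, $s\ge2$, $2/5\le M<1$, every odd square kernel from $3\times3$ upwards and all large enough periodic images. They use a condition number $L/\mu$ below $2\cdot10^8s^2M^{-8}$, a constant we have not tried to reduce.
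\begin{itemize}
\item[\textit{(i)}] Up to scaling and a smooth change of coordinates, every compactly supported function of $d$ variables with a Lipschitz gradient appears at the bottom of the landscape of \eqref{eq:problem} (Theorem \ref{thm:embed}). Here $d\ge7$ is one less than the number of kernel entries off the sampling lattice.
\item[\textit{(ii)}] In the worst case over $b$ and $\phi$, finding an $\eps$-stationary pair that is no worse than the initial one takes $\Theta(L\Delta/\eps^2)$ denoiser calls, where $\Delta$ bounds the initial gap (Proposition \ref{prop:upper} and Theorem \ref{thm:lower}). The lower bound allows randomization and unlimited computation with $f$ and $\Omega$. With a suitable kernel steplength, the method of \cite{source} has the optimal dependence on $\Delta$ and $\eps$.
\item[\textit{(iii)}] For one such regularizer, and for all the steplengths allowed in \cite{source}, the iterates are bounded and fail to converge from an open set of initial pairs (Theorem \ref{thm:spiral}).
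\end{itemize}

\textit{Related works.} Convergence of alternating schemes under the KL property is studied in \cite{BST}, among many other papers. For blind PnP methods, Gan et al.\ \cite{Gan} obtain an upper bound of order $\eps^{-2}$ for exact MMSE denoisers. We know of no earlier lower bound on denoiser calls for \eqref{eq:problem}.

For general smooth non-convex functions, Carmon et al.\ \cite{CDHS} proved that order $\eps^{-2}$ queries are necessary in high dimension. Fixed dimensions were considered in \cite{Vavasis,BM,HZ}. Very recently the same order was established in every dimension $d\ge7$ \cite{GD7}, and up to logarithms for $d\ge6$ \cite{GD6}. We use \cite{GD7} as an ingredient. In all these works the non-convexity is inside the black box. Here the black box is strongly convex and must respect all shifts, while the non-convex term is prescribed and fully known. Overcoming these restrictions is the new part of our argument.

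The preference of joint estimation for the Dirac kernel is well known \cite{Levin,BVG}. Our bound for $M=1$ rests on the form given to it by Nguyen, Pauwels and Weiss \cite[Lemma 4.1]{NPW}. They also give conditions for a non-degenerate local minimizer at the true pair, whereas we need a flat set of global minimizers. The spiral used in (iii) is a variant of the classical ``Mexican hat'' \cite{AMA}. Counterexamples for other algorithms in the convex setting can be found in \cite{BP}.

\textit{Contents.} Section \ref{sec:model} fixes the setting and recalls the algorithm. The embedding is built in Section \ref{sec:construction}, and its consequences are derived in Section \ref{sec:properties}. Section \ref{sec:conclusions} lists what remains open.

\section{The considered model}\label{sec:model}
Images are real functions on $\mathbb T=(\Z/n_0\Z)^2$, where $s$ divides $n_0$ and $n=n_0^2$. The operator $S$ is the restriction to the lattice $\Gamma=s\mathbb T$. We write $\delta_i$ for the unit pixel at $i$, and set $(T_jx)_i=x_{i-j}$ and $\check x_i=x_{-i}$. Kernels are supported in $W=\{-r,\dots,r\}^2$, so that $p=(2r+1)^2$ and $\theta*x=\sum_j\theta_jT_jx$. Norms are Euclidean unless indicated, and we often use Young's inequality $\|a*x\|\le\|a\|_1\|x\|$. Let
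\[
J=W\setminus\Gamma,\qquad q=|J|,\qquad d=q-1 .
\]

\begin{assumption}\label{ass}
We have $s\ge2$, $r\ge1$, $n_0\ge s(4r+s)$, $0<L\le1$ and $0<1-M\le qM^2/2$.
\end{assumption}

The eight neighbours of the origin belong to $J$. Hence $d\ge7$, and the last condition holds for all $M\in[2/5,1)$. The experiments of \cite{source} use $s=2$, $r=6$ and $M\in\{0.45,0.6\}$, with steplengths whose analysis requires $L<0.28$. These values satisfy Assumption \ref{ass} for even $n_0\ge52$, with $d=119$.

We denote by $\cC(\mu,L)$ the class of $\mu$-strongly convex functions $\phi$ that have an $L$-Lipschitz gradient and satisfy $\phi\circ T_j=\phi$ for all $j$. A \emph{denoiser call} at $x$ returns $\phi(x)$ and $\nabla\phi(x)$. An algorithm is given $b$, an initial pair $(x_0,\theta_0)$, all the parameters, and a bound $\Delta\ge F(x_0,\theta_0)-\inf F$. It may perform any computation, but it learns about $\phi$ only through denoiser calls.

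\begin{remark}
Every $\phi\in\cC(\mu,L)$ satisfies the assumptions of \cite{source}, and for $L\le1$ its denoiser is a firmly nonexpansive contraction. After adding a constant that makes it positive, $\phi$ equals $\frac\lambda2\|x-\mathcal N(x)\|^2$ for the shift-equivariant $C^1$ map $\mathcal N(x)=x-\sqrt{2\phi(x)/(\lambda n)}\,\mathbf 1$. One call determines $\mathcal N(x)$ and its Jacobian, so access to these does not help. We make no claim about any particular trained network.
\end{remark}

Let $B_x\vartheta=S(\vartheta*x)$, and let $\Lambda(x)$ be the squared norm of $B_x$ on $\R^W$. This is the Lipschitz constant of $\nabla_\theta f(x,\cdot)$. We measure stationarity by
\[
\cR(x,\theta)^2=\|\nabla_xF(x,\theta)\|^2+\omega(x,\theta),\qquad
\omega(x,\theta)=\max_{\vartheta\in\Omega-\theta}\Big\{-\nabla_\theta f(x,\theta)^T\vartheta-\frac{\Lambda(x)}2\|\vartheta\|^2\Big\}.
\]
Thus $\omega$ is the decrease guaranteed by one projected gradient step, and $\cR$ vanishes exactly at the stationary pairs. The subdifferential criterion is treated in Remark \ref{rem:scope}. We call $(x,\theta)\in\R^n\times\Omega$ an \emph{$\eps$-solution} if
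\begin{equation}\label{eq:solution}
\cR(x,\theta)\le\eps\qquad\text{and}\qquad F(x,\theta)\le F(x_0,\theta_0).
\end{equation}
We also set $g(x)=\min_{\theta\in\Omega}f(x,\theta)$ and $G=g+\phi$. The descent lemma gives $\omega\le f-g$.

The \emph{alternating method} \cite[Algorithm 1]{source} has parameters $\alpha_x,\alpha_\theta>0$, $\rho\ge0$ and $\nu,\gamma\in(0,1)$. We start it with $x_{-1}=x_0$, as in the experiments of \cite{source}. It computes
\begin{align*}
x_{k+1}&=\operatorname{prox}_{\alpha_xf(\cdot,\theta_k)}\big(x_k-\alpha_x\nabla\phi(x_k)-\rho(\nabla\phi(x_k)-\nabla\phi(x_{k-1}))\big),\\
\vartheta_k&=\operatorname{proj}_\Omega\big(\theta_k-\alpha_\theta\nabla_\theta f(x_{k+1},\theta_k)\big)-\theta_k,
\end{align*}
and the largest $\lambda_k\in\{1,\gamma,\gamma^2,\dots\}$ such that
\[
f(x_{k+1},\theta_k+\lambda_k\vartheta_k)\le f(x_{k+1},\theta_k)+\nu\lambda_k\nabla_\theta f(x_{k+1},\theta_k)^T\vartheta_k .
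\]
Then $\theta_{k+1}$ is the better of $\theta_k+\lambda_k\vartheta_k$ and $\theta_k+\vartheta_k$. The steplength conditions of \cite{source} amount to
\begin{equation}\label{eq:steps}
(\alpha_x+\rho)L<1/2 .
\end{equation}

\section{The proposed construction}\label{sec:construction}
Assumption \ref{ass} holds throughout this section. We first build an instance whose only global minimizer has a kernel with an active Strehl bound and $d$ free directions. Downsampling makes $g$ strictly concave along $d$ corresponding directions in image space. We can then flatten the objective along them while keeping $\phi$ strongly convex. The constants are
\begin{equation}\label{eq:constants}
K=\frac{1200}{M^4},\quad \tau=\frac1{4K},\quad \ell=\frac L2,\quad \beta=\tau\ell,\quad \sigma=\frac{\beta M^2}5,\quad \mu_\star=\frac{\beta\tau}{4s^2}.
\end{equation}
Note that $L/\mu_\star=8s^2/\tau^2<2\cdot10^8s^2M^{-8}$ and $\mu_\star\le\sigma/2$.

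\subsection{A reference problem}
Choose an integer $n_1\equiv1\pmod s$ with $4r+1\le n_1\le4r+s$, and let $\mathcal V=n_1\{0,\dots,s-1\}^2$. The set $\mathcal V$ contains one point of each coset of $\Gamma$. Moreover, the squares $v+W_2$, $v\in\mathcal V$, are disjoint in $\mathbb T$, where $W_2=\{-2r,\dots,2r\}^2$. Define
\[
\bar x=\delta_0+\frac12\sum_{v\in\mathcal V\setminus\{0\}}\delta_v,\qquad
\ths=M\delta_0+c\,\mathbf 1_J,\qquad c=\frac{1-M}q\in\Big(0,\frac{M^2}2\Big].
\]
The kernel $\ths$ is even and belongs to $\Omega$.

Suppose that $\vartheta$ is supported in a translate of $W_2$. Then $\vartheta*\bar x$ consists of $s^2$ disjoint copies of $\vartheta$, with weights $1$ or $1/2$, and $S$ retains each entry of $\vartheta$ exactly once. Hence
\begin{equation}\label{eq:frame}
\tfrac12\|\vartheta\|\le\|S(\vartheta*\bar x)\|\le\|\vartheta\| .
\end{equation}
Let $C$ be the convex hull of the shifts of $\bar x$, and set
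\[
\xs=\bar x+\tau\ths,\qquad \bar b=S(\ths*\xs)+\beta\delta_0,\qquad
\phi_0(x)=\min_{u\in C}\Big\{\frac\ell2\|x-u\|^2+\mu_\star\|u\|^2\Big\}.
\]
The function $\phi_0$ is a Moreau envelope of a shift-invariant, $2\mu_\star$-strongly convex function. Its gradient is $\ell$-Lipschitz and its modulus is $2\mu_\star\ell/(2\mu_\star+\ell)\ge\mu_\star$, so $\phi_0\in\cC(\mu_\star,\ell)$. In the rest of this section $b=\bar b$.

Our first lemma says that, under the Strehl bound, the blur cannot be shared between the kernel and an image in $C$.

\begin{lemma}\label{lem:rigid}
Let $\theta\in\Omega$ and $u=\sum_i\pi_iT_{-i}\bar x$, where $\pi$ is a probability vector on $\mathbb T$. Put
\[
D=M-(\theta*u)_0,\qquad E=\|S(\theta*u-\ths*\bar x)\| .
\]
Then $0\le D\le E$, and there is $j\in W$ such that
\[
U:=\|T_{-j}\theta-\ths\|^2+1-\pi_j\le K(D+E^2).
\]
\end{lemma}

\begin{proof}
Let $a=\theta*\bar x$. Then $a=\theta$ on $W$ and $0\le a\le M/2$ elsewhere, so $D=\sum_i\pi_i(M-a_i)\ge0$. Since $(\ths*\bar x)_0=M$ and $0\in\Gamma$, we have $D\le E$. Any $j$ gives $U\le3$, which settles the case $D+E^2>M^4/256$. We may thus assume that $D\le M/64$ and $E\le M^2/16$.

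The set $P=\{i:a_i\ge7M/8\}$ lies in $W$ and has at most $8/(7M)$ elements. Furthermore,
\begin{equation}\label{eq:mass}
\sum_{i\notin P}\pi_i\le\frac{8D}M\le\frac18 .
\end{equation}
Therefore some $j\in P$ has $\pi_j\ge(7/8)^2M$. Put $\theta'=T_{-j}\theta$, and note that $\theta*u\ge\pi_j\,\theta'*\bar x$ entrywise.

Suppose that $P$ contains a second point $j'$. Then $i=j'-j\in W_2\setminus\{0\}$ satisfies $\theta'_i\ge7M/8$ and $\ths_i\le M^2/2$. Looking at the pixel where $S$ retains the entry $i$, we find
\[
E\ge\frac12\Big(\Big(\frac78\Big)^3-\frac12\Big)M^2>\frac{M^2}{16},
\]
a contradiction. Hence $P=\{j\}$, and \eqref{eq:mass} gives $1-\pi_j\le8D/M$.

By \eqref{eq:frame}, each vector $S(T_{-i}\theta*\bar x)$ has norm at most one, so $\|S(\theta*u-\theta'*\bar x)\|\le2(1-\pi_j)$. Applying \eqref{eq:frame} to $\theta'-\ths$ yields
\[
\|\theta'-\ths\|\le2E+4(1-\pi_j)\le34E/M .
\]
Thus $U\le1156E^2/M^2+8D/M\le K(D+E^2)$.
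\end{proof}

This estimate allows us to solve the reference problem globally.

\begin{lemma}\label{lem:global}
The pair $(\xs,\ths)$ is the only global minimizer of $f+\phi_0$ on $\R^n\times\Omega$.
\end{lemma}

\begin{proof}
With $u$, $D$, $E$, $j$ and $U$ as in Lemma \ref{lem:rigid}, consider
\[
\mathcal F(x,\theta,u)=f(x,\theta)+\frac\ell2\|x-u\|^2+\mu_\star\|u\|^2,\qquad \mathcal F^\star=\mathcal F(\xs,\ths,\bar x).
\]
Write $x=u+\tau\check\theta+\xi$ and $R=S(\theta*x-\ths*\xs)$. Then $f=\frac12\|R-\beta\delta_0\|^2$ and
\[
R_0=-D+\tau(\|\theta\|^2-\|\ths\|^2)+\check\theta^T\xi .
\]
When we expand the squares, the terms in $\check\theta^T\xi$ cancel because $\beta=\tau\ell$. We obtain
\begin{equation}\label{eq:identity}
\mathcal F-\mathcal F^\star=\frac12\|R\|^2+\frac\ell2\|\xi\|^2+\beta D
-\frac{\beta\tau}2\big(\|\theta\|^2-\|\ths\|^2\big)-\mu_\star\big(\|\bar x\|^2-\|u\|^2\big).
\end{equation}
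Let $Y=D+3\|R\|^2+3\|\xi\|^2$. Since $6\beta\le\ell\le1$, the first three terms in \eqref{eq:identity} add up to at least $\beta Y$.

We now bound the last two terms. The probability vector $\theta'=T_{-j}\theta$ has $\theta'_0\le M$, so
\[
(\ths)^T\theta'\le M\theta'_0+c(1-\theta'_0)\le M^2+c(1-M)=\|\ths\|^2 .
\]
It follows that $\|\theta\|^2-\|\ths\|^2\le\|\theta'-\ths\|^2$. Next, $u\ge\pi_jT_{-j}\bar x\ge0$ and $\|\bar x\|\le s$ give $\|\bar x\|^2-\|u\|^2\le2s^2(1-\pi_j)$. By the choice of $\mu_\star$,
\[
\mathcal F-\mathcal F^\star\ge\beta Y-\tfrac12\beta\tau U .
\]
It remains to compare $U$ with $Y$. Since $\theta*\check\theta=\theta'*\check\theta'$, we have
\[
S(\theta*u-\ths*\bar x)=R-S(\theta*\xi)-\tau S(\theta'*\check\theta'-\ths*\ths).
\]
Young's inequality gives $E\le\|R\|+\|\xi\|+2\tau\sqrt U$. Lemma \ref{lem:rigid} then yields $U\le K(Y+12\tau^2U)$, whence $U\le2KY$. We conclude that $\mathcal F-\mathcal F^\star\ge\frac34\beta Y\ge0$.

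If $\mathcal F=\mathcal F^\star$, then $Y=U=0$, so $\xi=0$, $\pi_j=1$ and $\theta=T_j\ths$. The support of $\ths$ contains $(\pm r,1)$ and $(1,\pm r)$, and $\theta$ is supported in $W$. Hence $j=0$ and $(x,\theta)=(\xs,\ths)$.
\end{proof}

We turn to the behaviour near $\xs$. The negative curvature in the next lemma comes from the kernel entries off the sampling lattice.

\begin{lemma}\label{lem:local}
There is a neighbourhood $\cU_0$ of $\xs$ on which $g$ is smooth and $\nabla^2\phi_0=\ell I$. For $x\in\cU_0$ and $\theta\in\Omega$,
\begin{equation}\label{eq:errorbound}
\tfrac19\le\Lambda(x)\le4,\qquad f(x,\theta)-g(x)\le36\,\omega(x,\theta),\qquad
\|\nabla g(x)-\nabla_xf(x,\theta)\|\le77\sqrt{\omega(x,\theta)} .
\end{equation}
Moreover, $\nabla^2g(\xs)\succeq-\frac\ell2I$, and at least $d$ eigenvalues of $\nabla^2g(\xs)$ are at most $-\sigma$.
\end{lemma}

\begin{proof}
For $i\ne0$ we have $(\ths)^TT_i\bar x=(\ths*\bar x)_{-i}\le M/2$. Thus
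\[
\big(\ell(\xs-\bar x)-2\mu_\star\bar x\big)^T(T_i\bar x-\bar x)\le-\beta M/2+2\mu_\star s^2<0 .
\]
These strict inequalities persist near $\xs$. There the minimum defining $\phi_0$ is attained at $u=\bar x$, and so $\nabla^2\phi_0=\ell I$.

By \eqref{eq:frame} and continuity, for $x$ near $\xs$,
\begin{equation}\label{eq:Bx}
\tfrac13\|\vartheta\|\le\|B_x\vartheta\|\le2\|\vartheta\|,\qquad\vartheta\in\R^W .
\end{equation}
This gives the bounds on $\Lambda$ and the strong convexity of $f(x,\cdot)$.

Let $V$ be the $d$-dimensional space of kernels supported in $J$ with zero sum. The minimizer $\hat\theta(x)$ of $f(x,\cdot)$ on $\ths+V$ is a smooth function of $x$. The $i$-th entry of $\nabla_\theta f(\xs,\ths)$ is $-\beta\xs_{-i}$. It equals $-\beta\tau c$ on $J$, is strictly smaller at $i=0$, and is zero at the other points of $W\cap\Gamma$. Hence $\hat\theta(\xs)=\ths$, and the optimality conditions on $\Omega$ hold with strict complementarity. Since $0<c<M$, they also hold at $\hat\theta(x)$ for nearby $x$. Therefore $g(x)=f(x,\hat\theta(x))$ is smooth, with $\nabla g(x)=\nabla_xf(x,\hat\theta(x))$.

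Let $\vartheta=\hat\theta(x)-\theta$. Since $f(x,\cdot)$ is quadratic, \eqref{eq:Bx} gives
\[
-\nabla_\theta f(x,\theta)^T\vartheta\ge f(x,\theta)-g(x)+\tfrac1{18}\|\vartheta\|^2,\qquad f(x,\theta)-g(x)\ge\tfrac1{18}\|\vartheta\|^2 .
\]
Testing the definition of $\omega$ with $\vartheta/36$, we get $f-g\le36\,\omega$, and thus $\|\vartheta\|^2\le648\,\omega$. The residual $S(\hat\theta(x)*x)-\bar b$ equals $-\beta\delta_0$ at $\xs$, so its $\ell_1$ norm is at most one nearby. From $\nabla_xf=\check\theta*S^T(S(\theta*x)-\bar b)$ we deduce
\[
\|\nabla g(x)-\nabla_xf(x,\theta)\|\le\|B_x\vartheta\|+\|\vartheta\|\le3\|\vartheta\| ,
\]
which completes \eqref{eq:errorbound}.

Put $A\xi=S(\ths*\xi)$, so that $\|A\|\le1$. Expanding $f$ to second order at $(\xs,\ths)$ and minimizing over the kernel, we find
\begin{equation}\label{eq:hessian}
\xi^T\nabla^2g(\xs)\xi=\min_{\vartheta\in V}\big\{\|A\xi+B_{\xs}\vartheta\|^2-2\beta\,\check\vartheta^T\xi\big\}.
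\end{equation}
If $a=\|A\xi+B_{\xs}\vartheta\|$, then $\|\vartheta\|\le3(a+\|\xi\|)$ by \eqref{eq:Bx}. The expression in braces is thus at least
\[
a^2-6\beta(a+\|\xi\|)\|\xi\|\ge-(9\beta^2+6\beta)\|\xi\|^2\ge-\tfrac\ell2\|\xi\|^2 .
\]
Finally, the only non-zero entry of $\ths$ on $\Gamma$ is the central one, so $AS^T=MI$. For $\vartheta\in V$ set
\[
\xi=\check\vartheta-M^{-1}S^T(A\check\vartheta+B_{\xs}\vartheta).
\]
Then $A\xi+B_{\xs}\vartheta=0$. As $\check\vartheta$ vanishes on $\Gamma$, the map $\vartheta\mapsto\xi$ is injective, $\check\vartheta^T\xi=\|\vartheta\|^2$, and $\|\xi\|^2\le10M^{-2}\|\vartheta\|^2$. On this $d$-dimensional space, \eqref{eq:hessian} is at most $-2\beta\|\vartheta\|^2\le-\sigma\|\xi\|^2$.
\end{proof}

\subsection{Embedding an arbitrary function}
Let $G_0=g+\phi_0$ and $\Gs=G_0(\xs)$. We fix a $C^2$ function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\chi'|\le2$ and $|\chi''|\le8$. The following result is the core of the paper.

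\begin{theorem}\label{thm:embed}
Let Assumption \ref{ass} hold and let $b=\bar b$. There exist a ball
\[
\mathcal B=\{z=(y,w)\in\R^d\times\R^{n-d}:\ \|z\|<\varrho_1\},
\]
an open set $\cU\subset\cU_0$ containing $\xs$, a smooth diffeomorphism $\Psi:\cU\to\mathcal B$ with $\Psi(\xs)=0$ and $\|D\Psi\|,\|D\Psi^{-1}\|\le2$, and a positive definite matrix $H_w$, with the following property. For every $\Phi:\R^n\to\R$ with compact support in $\mathcal B$ and a $(\sigma/8)$-Lipschitz gradient, there is $\phi\in\cC(\mu_\star,L)$ such that:
\begin{itemize}
\item[\textit{(i)}] $G\ge\Gs$ outside $\cU$, and $G=\Gs+\widetilde G\circ\Psi$ on $\cU$, where $\widetilde G(z)=\frac12w^TH_ww+\Phi(z)$;
\item[\textit{(ii)}] $\|\nabla\widetilde G(\Psi(x))\|\le160\,\cR(x,\theta)$ for all $x\in\cU$ and $\theta\in\Omega$;
\item[\textit{(iii)}] each denoiser call can be answered exactly, by a rule independent of $\Phi$, with at most one evaluation of $(\Phi,\nabla\Phi)$.
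\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:local}, in a suitable orthonormal basis $H=\nabla^2G_0(\xs)$ has the form $\operatorname{diag}(H_y,H_w)$, where $H_y$ has size $d$, $H\succeq\frac\ell2I$ and $H_y\preceq(\ell-\sigma)I$. Let $\widetilde H=\operatorname{diag}(H_y,0)$. As in the usual proof of the Morse lemma, define
\[
H(x)=2\int_0^1(1-t)\nabla^2G_0\big(\xs+t(x-\xs)\big)\,dt,\qquad \Psi(x)=H^{-1/2}H(x)^{1/2}(x-\xs).
\]
Then $\Psi$ is a smooth diffeomorphism near $\xs$, with $D\Psi(\xs)=I$ and $G_0=\Gs+\frac12\Psi^TH\Psi$. For a small $\varrho>0$, let $\cU_\varrho$ be the neighbourhood of $\xs$ that $\Psi$ maps onto $\{\|z\|<\varrho\}$. All the smallness conditions on $\varrho$ below are independent of $\Phi$.

We remove the quadratic term in $y$ with a slowly varying cutoff. Put
\[
\eta=\frac\sigma{72\ell},\qquad \zeta(z)=\chi\Big(2+\eta\log\frac{\|z\|}\varrho\Big),\qquad m(z)=\frac12\zeta(z)\,y^TH_yy .
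\]
We have $\zeta=0$ for $\|z\|\ge\varrho$, and $\zeta=1$ for $\|z\|\le\varrho_1:=\varrho e^{-1/\eta}$. Set $\cU=\cU_{\varrho_1}$. The bounds $\|\nabla\zeta\|\le2\eta/\|z\|$ and $\|\nabla^2\zeta\|\le10\eta/\|z\|^2$ give
\[
\|\nabla^2m-\zeta\widetilde H\|\le9\eta\ell=\sigma/8 .
\]
Let $\varphi=(\Phi-m)\circ\Psi$ on $\cU_\varrho$ and $\varphi=0$ elsewhere. The function $\Phi-m$ vanishes for $\|z\|\ge\varrho$ and has a $2\ell$-Lipschitz gradient. Hence it is $O(\varrho^2)$ and its gradient is $O(\varrho)$, uniformly in $\Phi$. So $\varphi$ has a Lipschitz gradient and, by the chain rule,
\[
\|\nabla^2\varphi+(\zeta\circ\Psi)\widetilde H\|\le\sigma/4+O(\varrho)\le\sigma/2\qquad\text{almost everywhere in }\cU_\varrho .
\]
Since $\sigma I\preceq\ell I-\zeta\widetilde H\preceq\ell I$, the Hessian of $\phi_0+\varphi$ lies between $\frac\sigma2I$ and $LI$ almost everywhere in $\cU_\varrho$.

The image $\xs$ has a unique largest entry, so its shifts are distinct. For small $\varrho$ the sets $T_i\cU_\varrho$ are therefore disjoint. We define
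\[
\phi=\phi_0+\sum_{i\in\mathbb T}\varphi\circ T_{-i} .
\]
This function is shift-invariant and has a Lipschitz gradient. Its Hessian lies between $\mu_\star I$ and $LI$ almost everywhere, so $\phi\in\cC(\mu_\star,L)$. At any point, at most one term of the sum is involved, which proves (iii).

On $\cU_\varrho$ we have, with $z=\Psi(x)$,
\[
G(x)=\Gs+\tfrac12w^TH_ww+\tfrac12(1-\zeta(z))\,y^TH_yy+\Phi(z).
\]
This is the required formula on $\cU$, and it gives $G\ge\Gs$ on $\cU_\varrho\setminus\cU$. For $i\ne0$, Lemma \ref{lem:global} gives $G_0(T_i\xs)>\Gs$, so $G\ge G_0-O(\varrho^2)\ge\Gs$ on $T_i\cU_\varrho$ when $\varrho$ is small. Everywhere else $G=G_0\ge\Gs$. This proves (i).

Finally, \eqref{eq:errorbound} gives $\|\nabla G(x)\|\le78\,\cR(x,\theta)$, and (ii) follows from $\|D\Psi^{-1}\|\le2$.
\end{proof}

\section{Complexity and convergence properties}\label{sec:properties}
\subsection{Upper bounds}
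The arguments of this subsection are standard. We begin with an explicit form of the decrease property proved in \cite{source} for the merit function
\[
\cE_k=F(x_k,\theta_k)+\frac1{4\alpha_x}\|x_k-x_{k-1}\|^2 .
\]

\begin{lemma}\label{lem:descent}
Let $\phi\in\cC(\mu,L)$ and let \eqref{eq:steps} hold. The alternating method satisfies
\[
F(x_{k+1},\theta_k)\le\cE_k,\qquad\|x_{k+1}-x_k\|^2\le2\alpha_x(\cE_k-\cE_{k+1}).
\]
If also $0<a_1\le\alpha_\theta\Lambda(x_{k+1})\le a_2$, then $\cR(x_{k+1},\theta_k)^2\le C_1(\cE_k-\cE_{k+1})$, where
\[
C_1=\max\Big\{\frac3{\alpha_x^2L},\frac1{c_\theta}\Big\},\qquad c_\theta=\nu\min\{1,a_1\}\min\Big\{1,\frac{2\gamma(1-\nu)}{a_2}\Big\}.
\]
The steplength $\alpha_\theta$ may depend on $k$.
\end{lemma}

\begin{proof}
Let $e_k=x_{k+1}-x_k$. The optimality condition of the proximal step is
\begin{equation}\label{eq:opt}
\nabla_xf(x_{k+1},\theta_k)=-\nabla\phi(x_k)-\frac{e_k}{\alpha_x}-\frac\rho{\alpha_x}\big(\nabla\phi(x_k)-\nabla\phi(x_{k-1})\big).
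\end{equation}
By the convexity of $f(\cdot,\theta_k)$, the descent lemma for $\phi$ and \eqref{eq:steps},
\begin{align*}
F(x_{k+1},\theta_k)-F(x_k,\theta_k)&\le\Big(\frac L2-\frac1{\alpha_x}\Big)\|e_k\|^2+\frac{\rho L}{2\alpha_x}\big(\|e_k\|^2+\|e_{k-1}\|^2\big)\\
&\le-\frac3{4\alpha_x}\|e_k\|^2+\Big(\frac1{4\alpha_x}-\frac L2\Big)\|e_{k-1}\|^2 .
\end{align*}
Hence $F(x_{k+1},\theta_k)\le\cE_k$ and
\begin{equation}\label{eq:decrease}
\cE_k-\cE_{k+1}\ge\frac{\|e_k\|^2}{2\alpha_x}+\frac L2\|e_{k-1}\|^2+\big[f(x_{k+1},\theta_k)-f(x_{k+1},\theta_{k+1})\big],
\end{equation}
where the bracket is non-negative. From \eqref{eq:opt} we get $\|\nabla_xF(x_{k+1},\theta_k)\|\le(3\|e_k\|+\|e_{k-1}\|)/(2\alpha_x)$. By the Cauchy--Schwarz inequality, the square of this quantity is at most $3/(\alpha_x^2L)$ times the sum of the first two terms on the right of \eqref{eq:decrease}.

Let $v=\nabla_\theta f(x_{k+1},\theta_k)$. The direction $\vartheta_k$ maximizes $-v^T\vartheta-\|\vartheta\|^2/(2\alpha_\theta)$ over $\Omega-\theta_k$. Comparing it with $\min\{1,a_1\}$ times the maximizer in the definition of $\omega$ gives $-v^T\vartheta_k\ge\min\{1,a_1\}\,\omega(x_{k+1},\theta_k)$. Also $\|\vartheta_k\|^2\le-\alpha_\theta v^T\vartheta_k$, so the line search accepts any step up to $2(1-\nu)/a_2$. The bracket in \eqref{eq:decrease} is therefore at least $c_\theta\,\omega(x_{k+1},\theta_k)$.
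\end{proof}

We can now collect the three bounds against which the lower bound should be read.

\begin{proposition}\label{prop:upper}
Let $\phi\in\cC(\mu,L)$ with $0<\mu\le L\le1$, let $b$ be arbitrary, and let $\eps^2\le\Delta$.
\begin{itemize}
\item[\textit{(i)}] If the hypotheses of Lemma \ref{lem:descent} hold for all $k$, then one of the first $\lceil C_1\Delta/\eps^2\rceil$ pairs $(x_{k+1},\theta_k)$ of the alternating method is an $\eps$-solution. Each iteration makes one call.
\item[\textit{(ii)}] For every $M\ge1/p$, an $\eps$-solution can be found with $1+\lceil2L\Delta/\eps^2\rceil$ calls.
\item[\textit{(iii)}] For $M=1$, an $\eps$-solution can be found with $1+\lceil(L/\mu)\log(3\Delta/\eps^2)\rceil$ calls.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i) follows by summing the last inequality of Lemma \ref{lem:descent}, since $\cE_0=F(x_0,\theta_0)$.

For (ii), let $\psi=\frac L2\|\cdot\|^2-\phi$, which is convex with an $(L-\mu)$-Lipschitz gradient. Let $(x_{k+1},\theta_{k+1})$ minimize $f(x,\theta)+\frac L2\|x\|^2-\nabla\psi(x_k)^Tx$ over $\R^n\times\Omega$. This requires one call. At the new pair $\omega=0$ and $\nabla_xF=\nabla\psi(x_k)-\nabla\psi(x_{k+1})$. Writing $F_k=F(x_k,\theta_k)$ and using \cite[Theorem 2.1.5]{Nesterov},
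\begin{equation}\label{eq:dca}
F_k-F_{k+1}\ge\psi(x_{k+1})-\psi(x_k)-\nabla\psi(x_k)^T(x_{k+1}-x_k)\ge\frac{\|\nabla_xF(x_{k+1},\theta_{k+1})\|^2}{2L}.
\end{equation}
Summing proves (ii).

For (iii), convexity and shift invariance give $\phi(\theta*x)\le\phi(x)$, and hence $F(\theta*x,\delta_0)\le F(x,\theta)$. Since $\delta_0\in\Omega$, the function $F(\cdot,\delta_0)$ has a minimizer $\hat x$ with $F(\hat x,\delta_0)=\inf F$. Run the iteration of (ii) from $\theta_0*x_0$, with the kernel frozen at $\delta_0$. Then \eqref{eq:dca} still holds, and
\[
F_{k+1}\le F(x,\delta_0)+\frac{L-\mu}2\|x-x_k\|^2\qquad\text{for all }x .
\]
Taking $x=x_k+\frac\mu L(\hat x-x_k)$ and using strong convexity, we get $F_{k+1}-\inf F\le(1-\mu/L)(F_k-\inf F)$. As $\omega\le f-g\le F-\inf F$, it follows that $\cR(x_{k+1},\delta_0)^2\le3(1-\mu/L)^k\Delta$.
\end{proof}

In (i) one may take $\alpha_\theta=1/\Lambda(x_{k+1})$, with any value if $\Lambda(x_{k+1})=0$, in which case $\omega=0$. The constant $C_1$ is then independent of $b$.

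\subsection{The lower bound}
Denote by $\mathcal P_d(L',\Delta,\eps')$ the following problem. Given access to the values and gradients of a function $h:\R^d\to\R$ with an $L'$-Lipschitz gradient and $h(0)-\inf h\le\Delta$, find $y$ such that $\|\nabla h(y)\|\le\eps'$. We say that a randomized algorithm \emph{solves} a problem if it succeeds with probability at least $1/2$ on every instance. For $\mathcal P_d$ the value $1/2$ is immaterial, since an answer can be checked with one query. We rely on this known result.

\begin{theorem}[\cite{GD7}]\label{thm:known}
There are constants $c_0,C_0>0$ such that, if $L'\Delta/\eps'^2\ge C_0$, every randomized algorithm that solves $\mathcal P_7(L',\Delta,\eps')$ makes at least $c_0L'\Delta/\eps'^2$ queries in the worst case.
\end{theorem}

The next lemma reduces $\mathcal P_d$ to blind super-resolution. It does not depend on Theorem \ref{thm:known}.

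\begin{lemma}\label{lem:reduction}
Let Assumption \ref{ass} hold. Put $L'=\sigma/40$ and $\eps'=640\eps$, and suppose that $\eps'^2\le L'\Delta$ and $t>\Delta/(20\varrho_1\eps)$. Let $b=t\bar b$ and $(x_0,\theta_0)=(t\xs,\ths)$. Suppose that an algorithm with at most $Q$ calls returns an $\eps$-solution with probability at least $1/2$, for every $\phi\in\cC(\mu_\star,L)$ whose initial gap is at most $\Delta$. Then $\mathcal P_d(L',\Delta,\eps')$ can be solved with $Q+1$ queries.
\end{lemma}

\begin{proof}
Replacing $b$, $x$ and $\phi$ by $tb$, $tx$ and $t^2\phi(\cdot/t)$ preserves $\cC(\mu_\star,L)$ and multiplies $F$ and $\cR^2$ by $t^2$. The problem $\mathcal P_d$ has the same scaling. We may therefore assume that $t=1$, so that $R:=16\Delta/\eps'$ satisfies $2R<\varrho_1$.

Let $h$ be an instance of $\mathcal P_d$. After one query we may assume that $h(0)=0$ and $h\ge-\Delta$. Define
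\[
\Xi(a)=\begin{cases}a-\Delta,&a\le0,\\-(2\Delta-a)^2/(4\Delta),&0\le a\le2\Delta,\\0,&a\ge2\Delta,\end{cases}
\qquad\Phi(z)=\chi(\|z\|/R)\,\Xi(h(y)).
\]
The function $\Xi\circ h$ takes values in $[-2\Delta,0]$. Where $h\le2\Delta$ we have $\|\nabla h\|^2\le2L'(h+\Delta)\le6L'\Delta$. Hence the gradient of $\Xi\circ h$ is bounded by $\sqrt{6L'\Delta}$ and is $4L'$-Lipschitz. Since $R^2\ge256\Delta/L'$, the gradient of $\Phi$ has a Lipschitz constant at most
\[
4L'+\frac4R\sqrt{6L'\Delta}+\frac{16\Delta}{R^2}\le5L'=\frac\sigma8 .
\]
The support of $\Phi$ is a compact subset of $\mathcal B$. Let $\phi$ be the regularizer given by Theorem \ref{thm:embed}. Then $F(\xs,\ths)=\Gs-\Delta$ and $\inf F\ge\Gs-2\Delta$, so the initial gap is at most $\Delta$. We run the algorithm on this instance, answering each call with at most one query to $h$.

Suppose that it returns an $\eps$-solution $(x,\theta)$. Then $G(x)\le F(x,\theta)\le\Gs-\Delta$. By Theorem \ref{thm:embed}(i), $x\in\cU$, and $z=(y,w)=\Psi(x)$ satisfies $\Phi(z)\le-\Delta$. This forces $\chi(\|z\|/R)\ge1/2$ and $h(y)\le0$, so that $\Xi'(h(y))=1$. Differentiating $\widetilde G$ in $y$ and using Theorem \ref{thm:embed}(ii), we obtain
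\[
\tfrac12\|\nabla h(y)\|\le\|\nabla\widetilde G(z)\|+\frac{4\Delta}R\le160\eps+160\eps .
\]
Thus $\|\nabla h(y)\|\le\eps'$.
\end{proof}

Our main complexity result follows.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_1>0$ with the following property. Let Assumption \ref{ass} hold, let $\Delta,\eps>0$, and take
\[
b=t\bar b,\qquad(x_0,\theta_0)=(t\xs,\ths),\qquad t>\Delta/(20\varrho_1\eps).
\]
Consider a randomized algorithm that returns an $\eps$-solution with probability at least $1/2$ for every $\phi\in\cC(\mu_\star,L)$ with $F(x_0,\theta_0)-\inf F\le\Delta$. In the worst case it makes at least
\[
c_1M^6\,\frac{L\Delta}{\eps^2}-1
\]
denoiser calls.
\end{theorem}

\begin{proof}
By \eqref{eq:constants}, $\sigma=M^6L/48000$, so $L'\Delta/\eps'^2$ is an absolute constant times $M^6L\Delta/\eps^2$. If $L'\Delta/\eps'^2<\max\{1,C_0\}$, the claim is trivial for small $c_1$. Otherwise Lemma \ref{lem:reduction} applies. Since $d\ge7$, an instance of $\mathcal P_7$ is an instance of $\mathcal P_d$ that ignores the last $d-7$ variables. Theorem \ref{thm:known} then gives $Q+1\ge c_0L'\Delta/\eps'^2$.
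\end{proof}

Theorem \ref{thm:lower} matches Proposition \ref{prop:upper}(ii) up to a factor depending only on $M$. This factor and the ratio $L/\mu_\star$ stay bounded as $M\uparrow1$. In view of Proposition \ref{prop:upper}(iii), the worst-case complexity is discontinuous at $M=1$.

\begin{remark}\label{rem:scope}
Three comments clarify the scope of Theorem \ref{thm:lower}.
\begin{itemize}
\item[\textit{(a)}] The order $\Theta(L\Delta/\eps^2)$ is unchanged if $\cR$ is replaced in \eqref{eq:solution} by $\operatorname{dist}(0,\partial(F+\iota_\Omega))$, with the subdifferential used in \cite{source}. For $t\ge3$, the hard instances have $\Lambda\ge t^2/9\ge1$ on the initial sublevel set, so $\cR$ is at most this distance there. For the method in Proposition \ref{prop:upper}(ii) the two measures coincide.
\item[\textit{(b)}] The data are one fixed image, multiplied by a factor of order $\Delta/\eps$. If the brightness is fixed too, taking $t=1$ and $\Delta=10\varrho_1\eps$ still gives $\Omega(1/\eps)$ calls, with a constant depending on the parameters in Assumption \ref{ass}.
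\item[\textit{(c)}] The constants $L'$ and $\mu_\star$ do not depend on $r$ or $n_0$. One can therefore use \cite{CDHS} in place of Theorem \ref{thm:known}, at the price of a kernel size polynomial in $L\Delta/\eps^2$.
\end{itemize}
\end{remark}

\subsection{Failure of convergence without the KL property}
The last theorem shows that strong convexity of $\phi$ cannot replace the KL hypothesis in the convergence theorem of \cite{source}.

\begin{theorem}\label{thm:spiral}
Let Assumption \ref{ass} hold and let $b=\bar b$. There is $\phi\in\cC(\mu_\star,L)$ with the following property. For all parameters satisfying \eqref{eq:steps}, there is a non-empty relatively open subset of $\R^n\times\Omega$ from which the alternating method generates a bounded sequence that does not converge. The cluster points of $\{x_k\}$ form a simple closed curve of global minimizers of $G$.
\end{theorem}

\begin{proof}
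Write $y=(y_1,y_2,y')$. Let $\psi$ now denote the polar angle of $(y_1,y_2)$, and let $t=\max\{0,\|(y_1,y_2)\|-\varrho_1/4\}$. For $\epsilon_0>0$ put
\[
h(y)=\epsilon_0\big(t^4\sin^2(t^{-1}-\psi)+t^6+\|y'\|^2\big),\qquad\Phi(z)=\chi(3\|z\|/\varrho_1)\,h(y),
\]
where the first term is zero for $t=0$. The gradient of $h$ is locally Lipschitz, so $\Phi$ is admissible in Theorem \ref{thm:embed} for small $\epsilon_0$. Let $\phi$ be the resulting regularizer. As $\Phi\ge0$ and $\Phi(0)=0$, we have $\inf F=\Gs$.

Let $v(z)=\epsilon_0t^6$ and, for a small $t_\star>0$, consider the valley
\[
\mathcal T=\{z:\ \|z\|<\varrho_1/3,\ \ 0<t\le t_\star,\ \ \widetilde G(z)\le3v(z)\}.
\]
On $\mathcal T$, the quantity $\varsigma=\sin(t^{-1}-\psi)$ satisfies $\varsigma^2\le2t^2$, and $y',w=O(t^3)$. In particular, $\mathcal T$ stays away from the sphere $\|z\|=\varrho_1/3$. There we have
\[
\partial_t\widetilde G=\epsilon_0\big(4t^3\varsigma^2-2t^2\varsigma\cos(t^{-1}-\psi)+6t^5\big),\qquad
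\partial_\psi\widetilde G=-2\epsilon_0t^4\varsigma\cos(t^{-1}-\psi).
\]
If $\partial_\psi\widetilde G=0$, then $\varsigma=0$ and $\partial_t\widetilde G>0$. So $\mathcal T$ contains no critical point. Moreover, $|\partial_t\widetilde G|\ge\epsilon_0(t^2|\varsigma|-6t^5)$. Since $\widetilde G$ is a positive definite quadratic in $(y',w)$ plus a function of $(y_1,y_2)$, there is a constant $C_2$ with
\begin{equation}\label{eq:valley}
v\le\widetilde G\le\tfrac32v+C_2\|\nabla\widetilde G\|^2\qquad\text{on }\mathcal T .
\end{equation}

Write $z_k=\Psi(x_k)$, and let $t_k$ and $v_k$ be the values of $t$ and $v$ at $z_k$. We choose $x_0\in\cU$ and $\theta_0\in\Omega$ such that $\|z_0\|<\varrho_1/3$, $t_0>0$ is sufficiently small, and $F(x_0,\theta_0)-\Gs<2v_0$. These conditions define a relatively open set. It is non-empty, as one sees by taking $\varsigma=0$, $y'=0$, $w=0$ and $\theta_0=\hat\theta(x_0)$. We claim that, for all $k$,
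\begin{equation}\label{eq:invariant}
x_k\in\cU,\qquad z_k\in\mathcal T,\qquad\cE_k-\Gs\le2v_k .
\end{equation}

Assume \eqref{eq:invariant} for some $k$. Then $v_k\le\cE_k-\Gs\le\cE_0-\Gs\le2v_0$, so $t_k\le2t_0$. Lemma \ref{lem:descent} gives $\|x_{k+1}-x_k\|=O(t_k^3)$. Here and below the constants are independent of $k$ and $t_0$. Hence $x_{k+1}\in\cU$, $\|z_{k+1}\|<\varrho_1/3$ and
\begin{equation}\label{eq:smallsteps}
\|z_{k+1}-z_k\|=O(t_k^3),\qquad v_{k+1}/v_k=1+O(t_k^2),\qquad t_{k+1}^{-1}-t_k^{-1}=O(t_k).
\end{equation}
It follows that $\widetilde G(z_{k+1})\le\cE_k-\Gs\le3v_{k+1}$, and so $z_{k+1}\in\mathcal T$.

By \eqref{eq:errorbound}, the last part of Lemma \ref{lem:descent} applies with $a_1=\alpha_\theta/9$ and $a_2=4\alpha_\theta$. Together with \eqref{eq:errorbound}, Theorem \ref{thm:embed}(ii) and \eqref{eq:valley}, it gives a constant $C_3$ such that
\begin{align*}
\cE_{k+1}-\Gs&\le\widetilde G(z_{k+1})+36\,\omega(x_{k+1},\theta_k)+\frac{\|x_{k+1}-x_k\|^2}{4\alpha_x}\\
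&\le\tfrac32v_{k+1}+C_3(\cE_k-\cE_{k+1}).
\end{align*}
Therefore $(1+C_3)(\cE_{k+1}-\Gs)\le\frac32v_{k+1}+2C_3v_k$. By \eqref{eq:smallsteps}, the right-hand side is at most $2(1+C_3)v_{k+1}$ if $t_0$ is small enough. This proves \eqref{eq:invariant}, and in particular the sequence is bounded.

Since $\cE_k$ converges, Lemma \ref{lem:descent} and Theorem \ref{thm:embed}(ii) give $\nabla\widetilde G(z_k)\to0$. A cluster point with $t>0$ would be a critical point in $\mathcal T$. Hence $t_k\to0$, and the components $y'$ and $w$ of $z_k$ tend to zero.

Choose real determinations $\psi_k$ of the angle with $\psi_{k+1}-\psi_k=O(t_k^3)$. The sequence $t_k^{-1}-\psi_k$ has sines and increments of order $O(t_k)$, so it stays within $\pi/4$ of one fixed multiple of $\pi$. Thus $\psi_k\to+\infty$, with increments tending to zero. The cluster points of $\{z_k\}$ therefore fill the circle $\|(y_1,y_2)\|=\varrho_1/4$, $y'=0$, $w=0$, on which $\widetilde G=0$.
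\end{proof}

\section{Conclusions}\label{sec:conclusions}
With a strongly convex, shift-invariant regularizer, blind super-resolution is easy to solve when the Dirac kernel is allowed. Under Assumption \ref{ass}, the Strehl bound that excludes this kernel makes the problem as hard, in the worst case and in terms of denoiser calls, as general smooth non-convex optimization. This already happens for $3\times3$ kernels. The rate of the alternating method of \cite{source} then has the best possible order in $\Delta/\eps^2$, and its convergence theorem does not survive the removal of the KL hypothesis.

Several cases remain open. Our construction uses downsampling and a large condition number, so it says nothing about $s=1$ or about regularizers close to Tikhonov's. It also uses the requirement in \eqref{eq:solution} that the output be no worse than the initial pair. We do not know the complexity of finding a stationary pair with an unrestricted objective value.

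\end{document}
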